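# A Short Proof of Warga's Necessary Conditions for Relaxed Unilateral Control Problems with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

We give a short proof of Warga's theorems on existence and necessary conditions for relaxed optimal control problems with unilateral (state) constraints. The hypotheses are his: the data are bounded and Lipschitz in the state, the control space is compact, the endpoint sets are closed and convex, trajectories stay in a compact set, and the problem is feasible. We obtain all of his conclusions, including those stated with derivate containers, at every minimizing relaxed solution. The multipliers come from minimizing a smoothed and penalized cost over the initial points and a fixed Hilbert cube of variations. No maximum principle, multiplier rule, variational principle or subdifferential calculus is assumed.

## 1. INTRODUCTION

This paper concerns the relaxed form of the problem of minimizing $h^0(y(t_1))$ subject to

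$$\dot y(t)=f(t,y(t),u(t))\quad\text{a.e. in }T=[t_0,t_1],\tag{1.1}$$

$$y(t_0)\in A_0,\qquad h^1(y(t_1))\in A_1,\tag{1.2}$$

$$u(t)\in U^*(t)\quad\text{a.e. in }T,\tag{1.3}$$

$$a^i(t,y(t))\le 0\quad(t\in T,\ i=1,\dots,m_2),\tag{1.4}$$

where the data are only Lipschitz in the state. Under the assumptions listed in 2.1, Warga [16] proved that a feasible relaxed problem has a minimizer satisfying a maximum principle, with sets built from difference quotients in place of derivatives. We give a new proof of that result.

Warga mollifies the data, applies the smooth theory of unilateral problems from [14], and passes to the limit. The limit requires weak compactness of relaxed controls, a disintegration of measures, a closure theorem for measurable set-valued maps, and lemmas from [15]. Later proofs of nonsmooth maximum principles with state constraints also rest on substantial prior results. Vinter and Pappas [13] and Vinter [12, Chap. 9] use Ekeland's principle to reduce to the nonsmooth maximum principle without state constraints. Ioffe [6] uses subdifferential calculus for problems with finitely many controls and then enlarges the set of controls. Under differentiability hypotheses on the dynamics there are more elementary proofs [1, 4, 11]. These apply a multiplier rule to each finite family of variations and combine the results by a further compactness argument.

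Our proof needs no intermediate optimality theorem. We mix the optimal relaxed control with countably many comparison controls at once, giving the $r$th a weight $\theta_r\in[0,2^{-r}]$. The weights range over a compact set, so the smoothed and penalized cost attains its minimum. A quadratic term forces the minimizing weights to tend to zero. Each weight is then eventually free to increase, and differentiation with respect to it gives an inequality whose limit is the maximum principle. One index governs both the smoothing and the penalty, and the family of variations never changes. The controls converge in total variation, so no weak topology on relaxed controls is needed. Besides standard real analysis and ordinary differential equations, we use only the two classical selection theorems stated in 3.1.

The ingredients have precedents. Smoothing a composition factor by factor is Warga's idea [15, 16]. The penalty and its normalization follow McShane's proof of the multiplier rule [8]; Berkovitz [3] and Medhin [9] gave penalty proofs for smooth control problems. Mixtures of finitely many controls are Gamkrelidze's sliding regimes [5]. Our countable family of comparison controls appears in Palladino [10, Sect. 6], who follows Warga in combining mollification with the smooth conditions of [14]. The approximation by ordinary controls uses the extremal shift rule of Krasovskii and Subbotin [7]. Our contribution is the minimization over a single cube, which joins these ideas into a direct proof.

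Section 2 states the theorems, and Section 3 proves them.

## 2. EXISTENCE AND NECESSARY CONDITIONS

**2.1. Definitions and Assumptions.** Let $t_0<t_1$. Measurability on $T$ refers to Lebesgue measure $\mu$. We write $|x|$ for the maximum norm and $|x|_2$ for the Euclidean norm. The set of points at $|\cdot|$-distance at most $r$ from a point or set $A$ is $S(A,r)$. A set-valued map $\Gamma$ is *measurable* if $\{t:\Gamma(t)\cap G\neq\emptyset\}$ is measurable for every open $G$.

Let $\overline U^*(t)$ be the closure of $U^*(t)$. Relaxation replaces (1.1) and (1.3) with

$$\dot y(t)\in\mathcal F(t,y(t))\ \text{ a.e.},\qquad \mathcal F(t,v)=\operatorname{co}f(t,v,\overline U^*(t)).\tag{2.1}$$

An *admissible relaxed solution* is an absolutely continuous $y$ satisfying (1.2), (1.4) and (2.1). It is *minimizing* if no other one has a smaller cost. The assumptions of [16] are as follows.

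(a) $V\subset\mathbb R^n$ is open.

(b) $A_0\subset\mathbb R^n$ and $A_1\subset\mathbb R^m$ are closed and convex.

(c) $U^*$ is a measurable map from $T$ to the nonempty subsets of a compact metric space $U$, and one of the following holds:

- Every $U^*(t)$ is closed.
- Every $U^*(t)$ lies in the closure of its interior, and for each $\epsilon>0$ there is a measurable $T_\epsilon\subset T$ with $\mu(T\setminus T_\epsilon)\le\epsilon$ such that $\{(t,u):t\in T_\epsilon,\ u\in\operatorname{int}U^*(t)\}$ is open in $T_\epsilon\times U$.

(d) The functions $f:T\times V\times U\to\mathbb R^n$, $h^0:V\to\mathbb R$, $h^1:V\to\mathbb R^m$ and $a^i:T\times V\to\mathbb R$ satisfy the following, for some $c>0$ and some compact $D\subset V$:

- (d1) They are bounded by $c$ and have Lipschitz constant $c$ in the state $v\in V$.
- (d2) $f$ is measurable in $t$ and continuous in $(v,u)$, and each $a^i$ is continuous.
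- (d3) Every solution of (2.1) on an interval $[t_0,\tau]\subset T$ that starts in $A_0$ takes its values in $D$.

Let $\psi:G\to\mathbb R^b$ have Lipschitz constant $L$ on an open set $G\subset\mathbb R^d$. Let $x\in G$, and let $e_1,\dots,e_d$ be the unit vectors. If $S(x,2\epsilon)\subset G$, then $\Delta^\epsilon\psi(x)$ is the set of $b\times d$ matrices whose $(i,s)$ entry lies between the infimum and the supremum of

$$\frac{\psi^i(\xi+\alpha e_s)-\psi^i(\xi-\alpha e_s)}{2\alpha}\qquad(|\xi-x|\le\epsilon,\ 0<\alpha\le\epsilon).\tag{2.2}$$

Otherwise it is the set of all $b\times d$ matrices with entries in $[-L,L]$. For $f$ and $a^i$, the operator $\Delta^\epsilon$ acts on the state variable.

**Theorem 2.2.** *Assume (a)–(d), and suppose that an admissible relaxed solution exists. Then a minimizing relaxed solution exists, and every minimizing relaxed solution $\bar y$ has the following properties.*

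*It is the uniform limit of Lipschitz functions $y_j:T\to V$ that solve (1.1) for measurable selections $u_j$ of $U^*$. Moreover, there are $l_0\ge0$, $l_1\in\mathbb R^m$, matrices $\bar h^0\in\mathbb R^{1\times n}$ and $\bar h^1\in\mathbb R^{m\times n}$, Borel functions $\bar a^i:T\to\mathbb R^{1\times n}$, nonnegative Radon measures $\omega^i$ on $T$ $(i=1,\dots,m_2)$, a Lipschitz function $Z:T\to\mathbb R^{n\times n}$ with invertible values, and $k:T\to\mathbb R^n$ such that*

$$l_0+|l_1|+\sum_i\omega^i(T)>0,\qquad Z(t_1)=I;\tag{1}$$

$$\omega^i\text{ is supported on }\{t\in T:a^i(t,\bar y(t))=0\};\tag{2}$$

$$\bar h^s\in\bigcap_{\epsilon>0}\Delta^\epsilon h^s(\bar y(t_1))\qquad(s=0,1);\tag{3}$$

$$\bar a^i(t)\in\bigcap_{\epsilon>0}\overline{\operatorname{co}}\bigcup_{\tau\in T,\ |\tau-t|\le\epsilon}\Delta^\epsilon a^i(\tau,\bar y(t))\qquad\omega^i\text{-a.e.};\tag{4}$$

$$k(t)^\top=\Big[l_0\bar h^0+l_1^\top\bar h^1+\sum_i\int_{[t,t_1]}\bar a^i(\tau)Z(\tau)^{-1}\omega^i(d\tau)\Big]Z(t)\qquad(t\in T);\tag{5}$$

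$$\frac d{dt}(\bar y(t),Z(t))\in\operatorname{co}\bigcap_{\epsilon>0}K_\epsilon(t)\qquad\text{a.e. in }T,\tag{6}$$

*where $K_\epsilon(t)$ is the closure of the set of pairs $(f(t,\bar y(t),u),-Z(t)M)$ such that $u$ minimizes $k(t)\cdot f(t,\bar y(t),\cdot)$ on $\overline U^*(t)$ and $M\in\Delta^\epsilon f(t,\bar y(t),u)$; and*

$$k(t_0)\cdot\bar y(t_0)=\min_{x\in A_0}k(t_0)\cdot x,\qquad l_1\cdot h^1(\bar y(t_1))=\max_{b\in A_1}l_1\cdot b.\tag{7}$$

*Relation (4) also holds with $\bar y(\tau)$ in place of $\bar y(t)$.*

The second theorem allows the data to be factored. Suppose that $\phi:V\to\mathbb R^b$ is written as $\phi=\psi_1\circ\dots\circ\psi_N$. Here the $\psi_i:V_i\to V_{i-1}$ are Lipschitz maps between open subsets of Euclidean spaces, $V_N=V$, $V_0=\mathbb R^b$, and $S(\psi_i(V_i),\gamma)\subset V_{i-1}$ for some $\gamma>0$. The associated *derivate container* is the family of compact sets

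$$\Lambda^\epsilon\phi(v)=\{M_1\cdots M_N:M_i\in\Delta^\epsilon\psi_i(w_i)\},\qquad w_N=v,\quad w_{i-1}=\psi_i(w_i).$$

For $f$, the factors $\psi_i(t,w,u)$ must be bounded, measurable in $t$ and continuous in $(w,u)$. For each function in (1.4), the factors $\psi_i(t,w)$ must be continuous. In both cases $N$, the sets $V_i$, the number $\gamma$ and the Lipschitz constants are independent of $t$ and $u$. Each function may have its own factorization.

**Theorem 2.3.** *Under the hypotheses of Theorem 2.2, choose any derivate containers for $f,h^0,h^1,a^1,\dots,a^{m_2}$. Then Theorem 2.2 holds with $\Lambda^\epsilon$ in place of $\Delta^\epsilon$.*

In [16] these conclusions are asserted for some minimizer. Necessary conditions that hold at every minimizer are familiar from later work such as [12, 13].

## 3. PROOFS

**3.1. Notation and Standard Facts.** The hypotheses of Theorem 2.3 are in force throughout. We write $\mathcal D$ for the derivative in the state variable and $\delta_u$ for the Dirac measure at $u$. For a finite signed measure $\sigma$ on $U$, put $f(t,v,\sigma)=\int f(t,v,u)\,\sigma(du)$. All our measures on $U$ are discrete, so these integrals are sums. Weak convergence of measures on $T$ means convergence against continuous functions. Let $\mathcal E$ be the countable family of intersections of $T$ with open intervals having rational endpoints.

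*Selections.* Let $\Gamma$ be a measurable map from $T$ to the nonempty closed subsets of a compact metric space $X$. We use two facts [2, Chap. 8].

- (Castaing) There is a sequence of measurable selections of $\Gamma$ whose values are dense in $\Gamma(t)$ for every $t$.
- (Filippov) Let $g:T\times X\to\mathbb R^n$ be measurable in $t$ and continuous in $x$. If $w$ is measurable and $w(t)\in g(t,\Gamma(t))$ a.e., then $w(t)=g(t,x(t))$ a.e. for some measurable selection $x(\cdot)$ of $\Gamma$.

There is a sequence $\mathcal U$ of measurable selections of $U^*$ whose values are dense in every $\overline U^*(t)$. In the first case of (c), this is Castaing's theorem. In the second, take a dense sequence $(z_i)$ in $U$. The set $\{t:z_i\in\operatorname{int}U^*(t)\}$ meets each $T_\epsilon$ in a relatively open set, so it is measurable. Let the $i$th selection equal $z_i$ on this set, and elsewhere the first term of the sequence that lies in $\operatorname{int}U^*(t)$.

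*Differential equations.* We use Gronwall's inequality in the following form.

(G) Let $y$ solve $\dot y=F(t,y)$, $y(t_0)=x$, where $F(t,\cdot)$ has Lipschitz constant $L$. Suppose that the *defect* $z(t)-x-\int_{t_0}^tF(\tau,z(\tau))\,d\tau$ of a continuous function $z$ has norm at most $\epsilon$ on $T$. Then $|y(t)-z(t)|\le\epsilon\exp(L(t_1-t_0))$ wherever $y$ is defined.

If $F(t,v)\in\mathcal F(t,v)$ is measurable in $t$ and uniformly Lipschitz in $v$, then (d3) shows that the solution starting at any point of $A_0\cap V$ stays in $D$. It therefore exists on all of $T$. In particular, $A_0\cap V=A_0\cap D$. This set is nonempty, and is both open and closed in the convex set $A_0$. Hence $A_0\subset D$, and $A_0$ is compact.

**Lemma 3.2.** *There are an open set $V'$ with $D\subset V'\subset V$ and a constant $C$ such that the following holds for all large $j$. Each function $\phi$ among $f(t,\cdot,u)$, $h^0$, $h^1$, $a^i(t,\cdot)$ has a $C^1$ approximation $\phi_j$ on $V'$, with Lipschitz constant $C$, such that for $v,v'\in V'$,*

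$$|\phi_j(v')-\phi(v)|\le\epsilon\ \text{ and }\ \mathcal D\phi_j(v')\in\Lambda^\epsilon\phi(v)\quad\text{whenever }\epsilon\ge C(|v'-v|+1/j).\tag{3.1}$$

*The functions $f_j$ and $\mathcal Df_j$ are measurable in $t$ and continuous in $(v,u)$, and $a_j^i$ and $\mathcal Da_j^i$ are continuous.*

*Proof.* Let $L$ be a Lipschitz constant for all the factors, and put $\kappa=1/j$. For a factor $\psi$, let $\psi^\kappa(x)$ be its mean over the cube $S(x,\kappa)$, whenever that cube lies in its domain. Then $\psi^\kappa$ has Lipschitz constant $L$, and $|\psi^\kappa-\psi|\le L\kappa$.

By the fundamental theorem of calculus, the $s$th partial derivative of $\psi^\kappa$ at $x'$ is the mean of

$$[\psi(\xi+\kappa e_s)-\psi(\xi-\kappa e_s)]/(2\kappa)$$

over the section of $S(x',\kappa)$ through $x'$ perpendicular to $e_s$. Thus $\psi^\kappa$ is $C^1$, and comparison with (2.2) gives

$$\mathcal D\psi^\kappa(x')\in\Delta^\epsilon\psi(x)\quad\text{if }|x'-x|+\kappa\le\epsilon.\tag{3.2}$$

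When $S(x,2\epsilon)$ is not contained in the domain, (3.2) is just the Lipschitz bound.

Choose $\beta>0$ with $S(D,2\beta)\subset V$, and let $V'$ be the interior of $S(D,\beta)$. If $\kappa\le\beta$ and $(L+1)\kappa\le\gamma$, then $\phi_j=\psi_1^\kappa\circ\dots\circ\psi_N^\kappa$ is defined on $V'$. Let $w_i$ and $w_i'$ be the intermediate points in the evaluation of $\phi(v)$ and $\phi_j(v')$. Since $|w'_{i-1}-w_{i-1}|\le L(|w_i'-w_i|+\kappa)$, we have

$$|w_i'-w_i|+\kappa\le(L+1)^N(|v'-v|+\kappa)\qquad(0\le i\le N).$$

Together with (3.2) and the chain rule, this proves (3.1), with $C$ the largest of the numbers $(L+1)^N$. The Lipschitz constant of $\phi_j$ is at most $L^N\le C$. The means, products and compositions used here preserve the required measurability and continuity. Q.E.D.

The next lemma contains two known facts about weak limits. For the second, compare [16, Lemma 3.2] and [12, Sect. 9.2].

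**Lemma 3.3.** *Let $p_j:T\to\mathbb R^d$ be uniformly bounded and measurable.*

*(i) A subsequence converges weakly in $L^2$ to a bounded function $p$ with $p(t)\in\operatorname{co}\Omega(t)$ a.e., where $\Omega(t)$ is the set of cluster points of $(p_j(t))$.*

*(ii) Suppose that the $p_j$ are continuous and that nonnegative Radon measures $\omega_j$ converge weakly to $\omega$. Then a subsequence of $(p_j\omega_j)$ converges weakly to $p\omega$ for some bounded Borel function $p$. For $\omega$-almost every $t$, the point $p(t)$ belongs to every compact convex set $H$ that contains $p_j(\tau)$ for all $(\tau,j)$ with $|\tau-t|+1/j$ sufficiently small.*

*Proof.* (i) Let $p$ be the weak limit of a subsequence. For $\xi\in\mathbb Q^d$ and measurable $E$, Fatou's lemma gives

$$\int_E\xi\cdot p\,dt\le\int_E\limsup_j\xi\cdot p_j\,dt=\int_E\max_{z\in\Omega(t)}\xi\cdot z\,dt.$$

For almost every $t$, therefore, no rational $\xi$ strictly separates $p(t)$ from the compact convex set $\operatorname{co}\Omega(t)$. So $p(t)$ belongs to it.

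(ii) If $|p_j|\le M$, then a subsequence of $(p_j\omega_j)$ has a weak limit whose components lie between $-M\omega$ and $M\omega$. By the Radon–Nikodym theorem, this limit is $p\omega$ with $p$ bounded and Borel.

Consider any $(\xi,\beta,E)\in\mathbb Q^d\times\mathbb Q\times\mathcal E$ such that $\xi\cdot p_j\le\beta$ on $E$ for all large $j$. Testing against nonnegative continuous functions that vanish off $E$ shows that $\xi\cdot p\le\beta$ holds $\omega$-a.e. on $E$. Discard the countably many exceptional null sets. If $p(t)\notin H$ at a remaining point $t$, choose rational $\xi,\beta$ with $\max_{z\in H}\xi\cdot z<\beta<\xi\cdot p(t)$. A sufficiently small $E\in\mathcal E$ containing $t$ gives a contradiction. Q.E.D.

**3.4. Proof of Theorems 2.2 and 2.3.** Taking $N=1$ in every factorization turns Theorem 2.3 into Theorem 2.2, so it suffices to prove Theorem 2.3.

**Step 1. Existence and approximation.** A minimizing sequence $(z_j)$ takes its values in $D$ and has Lipschitz constant $c$. Along a subsequence, $z_j\to z$ uniformly and $\dot z_j\to\dot z$ weakly in $L^2$. For almost every $t$, the point $\dot z_j(t)$ is within $c|z_j(t)-z(t)|$ of the compact convex set $\mathcal F(t,z(t))$. By Lemma 3.3(i), $z$ satisfies (2.1). By continuity, it is admissible and minimizing.

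From now on, $\bar y$ is any minimizing relaxed solution. Divide $T$ into $j$ intervals of equal length $\beta$. We define $u_j$ and

$$e_j(t)=\int_{t_0}^t[f(\tau,\bar y(\tau),u_j(\tau))-\dot{\bar y}(\tau)]\,d\tau$$

on these intervals in succession. On the interval beginning at $t'$, let $u_j(t)=\rho(t)$ for the first $\rho\in\mathcal U$ such that

$$e_j(t')\cdot[f(t,\bar y(t),\rho(t))-\dot{\bar y}(t)]<\beta .$$

By (2.1) and density, such a $\rho$ exists for almost every $t$. At the other points use the first member of $\mathcal U$. Then $u_j$ is a measurable selection of $U^*$.

Over each interval, or any initial part of it, $|e_j|_2^2$ increases by at most $(2+4nc^2)\beta^2$. Hence $\sup_T|e_j|_2^2=O(1/j)$. By (G), the solutions $y_j$ of (1.1) with control $u_j$ and initial point $\bar y(t_0)$ converge uniformly to $\bar y$.

**Step 2. The cube of variations.** Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^{n+1}$. Apply Carathéodory's theorem on convex hulls, and then Filippov's theorem with $\Gamma(t)=\Sigma\times\overline U^*(t)^{n+1}$. We obtain measurable $\lambda(t)\in\Sigma$ and $\bar u_s(t)\in\overline U^*(t)$ such that

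$$\dot{\bar y}(t)=f(t,\bar y(t),\bar\sigma(t))\ \text{ a.e.},\qquad\bar\sigma(t)=\sum_{s=0}^n\lambda_s(t)\delta_{\bar u_s(t)}.\tag{3.3}$$

Enumerate the pairs $(\rho,E)\in\mathcal U\times\mathcal E$ by $r=1,2,\dots$. For the $r$th pair, put $\sigma_r(t)=\delta_{\rho(t)}$ on $E$ and $\sigma_r(t)=\bar\sigma(t)$ off $E$. Also put $\sigma_0=\bar\sigma$. Define

$$\Theta=\prod_{r\ge1}[0,2^{-r}]\subset\ell^1,\qquad\sigma^\theta=\bar\sigma+\sum_{r\ge1}\theta_r(\sigma_r-\bar\sigma)\quad(\theta\in\Theta).$$

The set $Q=A_0\times\Theta$ is compact. Since $\sum_r\theta_r\le1$, each $\sigma^\theta(t)$ is a probability measure on $\overline U^*(t)$. Thus, for $q=(x,\theta)\in Q$, the equation

$$\dot y=f(t,y,\sigma^\theta(t)),\qquad y(t_0)=x$$

has a unique solution $y[q]:T\to D$, and $y[q]$ satisfies (2.1). For $\bar q=(\bar y(t_0),0)$ we have $y[\bar q]=\bar y$.

Let $y_j[q]$ solve the same equation with $f_j$ in place of $f$. By (3.1), the defect of $y[q]$ in that equation is $O(1/j)$. So (G) gives

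$$|y_j[q](t)-y[q](t)|=O(1/j)\quad\text{uniformly in }q\text{ and }t.\tag{3.4}$$

For large $j$, this estimate keeps $y_j[q]$ in a compact subset of $V'$, so $y_j[q]$ exists on all of $T$. Again by (G), the maps $q\mapsto y[q]$ and $q\mapsto y_j[q]$ are continuous into $C(T,\mathbb R^n)$.

**Step 3. Penalization.** Let $\pi$ be the Euclidean projection onto $A_1$, and write $a^+=\max(a,0)$. Put

$$P(y)=\tfrac12\big|h^1(y(t_1))-\pi h^1(y(t_1))\big|_2^2+\tfrac12\sum_i\int_T\big(a^i(t,y(t))^+\big)^2dt,$$

$$R(x,\theta)=\tfrac12|x-\bar y(t_0)|_2^2+\tfrac12\sum_r\theta_r^2.$$

Define $P_j$ in the same way as $P$, using $h^1_j$ and $a^i_j$. The continuous function

$$J_j(q)=h_j^0(y_j[q](t_1))+jP_j(y_j[q])+R(q)$$

attains its minimum on $Q$ at some $q_j=(x_j,\theta_j)$. Write $\bar y_j=y_j[q_j]$. Since $\bar y$ is admissible, (3.1) and (3.4) give $P_j(y_j[\bar q])=O(j^{-2})$. Hence

$$J_j(q_j)\le J_j(\bar q)=h^0(\bar y(t_1))+O(1/j).\tag{3.5}$$

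Pass to a subsequence with $q_j\to q^*$. Then $\bar y_j\to y[q^*]$ uniformly. By (3.5), $P(y[q^*])=\lim_jP_j(\bar y_j)=0$. Since the $a^i$ are continuous, $y[q^*]$ is admissible. Relation (3.5) also gives

$$h^0(y[q^*](t_1))+R(q^*)\le h^0(\bar y(t_1)).$$

The minimality of $\bar y$ forces $R(q^*)=0$. Thus

$$x_j\to\bar y(t_0),\qquad\sum_r\theta_{j,r}\to0,\qquad\bar y_j\to\bar y\ \text{ uniformly}.\tag{3.6}$$

**Step 4. Differentiation.** Put $b_j=h_j^1(\bar y_j(t_1))$ and

$$l_{1j}=j\,l_{0j}(b_j-\pi b_j),\qquad\omega_j^i(dt)=j\,l_{0j}\,a_j^i(t,\bar y_j(t))^+dt,$$

where $l_{0j}\in(0,1]$ is chosen so that $l_{0j}+|l_{1j}|+\sum_i\omega_j^i(T)=1$. The gradient of $\frac12|b-\pi b|_2^2$ is $b-\pi b$. Therefore the derivative at $\bar y_j$ of the functional $y\mapsto l_{0j}[h_j^0(y(t_1))+jP_j(y)]$, for the uniform norm, is the row-vector measure

$$\nu_j=\big[l_{0j}\mathcal Dh_j^0(\bar y_j(t_1))+l_{1j}^\top\mathcal Dh_j^1(\bar y_j(t_1))\big]\delta_{t_1}+\sum_i\mathcal Da_j^i(\cdot,\bar y_j(\cdot))\,\omega_j^i .$$

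Fix $x\in A_0$ and $r\ge0$. Obtain $q_j(\alpha)$ from $q_j$ by replacing $x_j$ with $x_j+\alpha(x-x_j)$ and, if $r\ge1$, increasing $\theta_{j,r}$ by $\alpha$. By (3.6), for each sufficiently large $j$ we have $q_j(\alpha)\in Q$ for all small $\alpha\ge0$. Put

$$B_j(t)=\mathcal Df_j(t,\bar y_j(t),\sigma^{\theta_j}(t)),\qquad g_j(t)=f_j(t,\bar y_j(t),\sigma_r(t)-\bar\sigma(t)),$$

and let $\eta_j$ solve

$$\dot\eta_j=B_j\eta_j+g_j,\qquad\eta_j(t_0)=x-x_j.\tag{3.7}$$

For fixed $j$, dominated convergence shows that the defect of $\bar y_j+\alpha\eta_j$ in the equation for $y_j[q_j(\alpha)]$ is $o(\alpha)$, uniformly on $T$. By (G), $y_j[q_j(\alpha)]=\bar y_j+\alpha\eta_j+o(\alpha)$ uniformly.

The right derivative of $J_j(q_j(\alpha))$ at $\alpha=0$ is nonnegative. Multiplying it by $l_{0j}$, and setting $\theta_{j,0}=0$, we get

$$\int_T\nu_j(dt)\,\eta_j(t)\ge-l_{0j}\big[(x_j-\bar y(t_0))\cdot(x-x_j)+\theta_{j,r}\big].\tag{3.8}$$

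By (3.6), the right side tends to zero as $j\to\infty$.

**Step 5. The multipliers.** By boundedness and Lemma 3.3, there is a subsequence, independent of $x$ and $r$, along which

$$l_{0j}\to l_0,\qquad l_{1j}\to l_1,\qquad\mathcal Dh_j^s(\bar y_j(t_1))\to\bar h^s\quad(s=0,1),$$

$$\omega_j^i\to\omega^i\quad\text{and}\quad\mathcal Da_j^i(\cdot,\bar y_j(\cdot))\,\omega_j^i\to\bar a^i\omega^i\quad\text{weakly},$$

$$\mathcal Df_j(\cdot,\bar y_j(\cdot),\bar u_s(\cdot))\to B^s\quad\text{weakly in }L^2\quad(s=0,\dots,n).$$

In particular, $\nu_j$ converges weakly to

$$\nu=(l_0\bar h^0+l_1^\top\bar h^1)\delta_{t_1}+\sum_i\bar a^i\omega^i.$$

Since $\sum_r\theta_{j,r}\to0$, the functions $B_j$ converge weakly to the bounded function $B=\sum_s\lambda_sB^s$. Let $Z$ solve $\dot Z=-ZB$ with $Z(t_1)=I$. It is Lipschitz and invertible. Define $k$ by (5).

The normalization passes to the limit, which gives (1). If $a^i(t,\bar y(t))<0$, then $\omega_j^i$ vanishes on a fixed neighborhood of $t$ for all large $j$. This gives (2). Relation (3) follows from (3.1) and (3.6), because the sets $\Lambda^\epsilon$ are closed.

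Fix $t$ and $\epsilon>0$. By (3.1) and (3.6),

$$\mathcal Da_j^i(\tau,\bar y_j(\tau))\in\Lambda^\epsilon a^i(\tau,\bar y(t))\cap\Lambda^\epsilon a^i(\tau,\bar y(\tau))$$

whenever $|\tau-t|+1/j$ is small enough. Lemma 3.3(ii) gives both forms of (4). In the same way, (3.1), (3.6) and Lemma 3.3(i) give

$$B^s(t)\in\operatorname{co}\bigcap_{\epsilon>0}\Lambda^\epsilon f(t,\bar y(t),\bar u_s(t))\quad\text{a.e.}\tag{3.9}$$

Finally, $l_{1j}\cdot(b-\pi b_j)\le0$ for every $b\in A_1$, and $\pi b_j\to h^1(\bar y(t_1))$. This proves the second relation in (7).

**Step 6. The maximum principle.** Fix $x$ and $r$ as in Step 4. The functions $g_j$ converge uniformly to $g(t)=f(t,\bar y(t),\sigma_r(t)-\bar\sigma(t))$. The solution of $\dot\eta=B\eta+g$, $\eta(t_0)=x-\bar y(t_0)$ is

$$\eta(t)=Z(t)^{-1}\Big[Z(t_0)(x-\bar y(t_0))+\int_{t_0}^tZ(\tau)g(\tau)\,d\tau\Big].$$

Its defect in (3.7) is

$$x_j-\bar y(t_0)+\int_{t_0}^t[(B-B_j)\eta+g-g_j]\,d\tau.$$

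These functions of $t$ tend to zero pointwise and have a common Lipschitz constant, so they tend to zero uniformly. By (G), $\eta_j\to\eta$ uniformly. The $\nu_j$ are bounded in total variation, so (3.8) yields $\int_T\nu(dt)\,\eta(t)\ge0$. By Fubini's theorem and (5), this says that

$$k(t_0)\cdot(x-\bar y(t_0))+\int_Tk(t)\cdot f(t,\bar y(t),\sigma_r(t)-\bar\sigma(t))\,dt\ge0\qquad(x\in A_0,\ r\ge0).$$

Taking $r=0$ proves the first relation in (7). Taking $x=\bar y(t_0)$ gives

$$\int_Ek(t)\cdot[f(t,\bar y(t),\rho(t))-\dot{\bar y}(t)]\,dt\ge0\qquad(\rho\in\mathcal U,\ E\in\mathcal E).$$

Each of these countably many integrands has a nondecreasing primitive, and so is nonnegative a.e. By the density of the values $\rho(t)$,

$$k(t)\cdot\dot{\bar y}(t)\le\min_{u\in\overline U^*(t)}k(t)\cdot f(t,\bar y(t),u)\quad\text{a.e.}$$

By (3.3), the left side is the average of the numbers $k(t)\cdot f(t,\bar y(t),\bar u_s(t))$ with weights $\lambda_s(t)$. Hence every $\bar u_s(t)$ with $\lambda_s(t)>0$ attains the minimum. Now

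$$\frac d{dt}(\bar y(t),Z(t))=\sum_{s=0}^n\lambda_s(t)\big(f(t,\bar y(t),\bar u_s(t)),\,-Z(t)B^s(t)\big)\quad\text{a.e.}$$

By (3.9), each pair that has positive weight in this sum belongs to $\operatorname{co}\bigcap_{\epsilon>0}K_\epsilon(t)$. This proves (6). Q.E.D.
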